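# MINIMAX LENGTH AND SURFACE AREA ESTIMATION FROM A RANDOMLY PLACED GRID

Claude

*Autonomous unpublished manuscript*

**Abstract**

A body $G\subset\mathbb R^d$, $d\ge2$, is observed through a noise-free binary image: we are told which points of a randomly rotated and shifted cubic grid, with $n$ points per unit volume, lie in $G$. If a ball of fixed small radius rolls on both sides of the boundary, we prove that the minimax mean absolute error for the surface area has exact order $n^{-2/(d+1)}$. The same holds for each of the intrinsic volumes $V_1,\dots,V_{d-1}$. In the plane, no lattice of the same density gives a better rate, whatever its shape and distribution. For boundaries of Hölder smoothness $\beta$, the exact order for the surface area is $n^{-2(\beta-1)/(\beta+d-1)}$ when $1<\beta\le 2-d+\sqrt{d^2+(d-1)^2}$. For larger $\beta$ our upper and lower bounds differ, but both exponents tend to 1.

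*Keywords:* Minkowski content; surface area; binary image; random lattice; rolling condition; minimax rate

2020 Mathematics Subject Classification: Primary 62G05; Secondary 62C20, 60D05

## 1. Introduction

This work asks how accurately the surface area of a body $G$ can be recovered from a binary image. For $d=2$, this is the problem of measuring the length of a digitized curve.

In nonparametric set estimation the question has been studied for $n$ independent uniform points, each labelled as inside or outside $G$. Cuevas, Fraiman and Rodríguez-Casal [8] estimated the volume of a thin neighborhood of the boundary and obtained the rate $n^{-1/(2d)}$. Pateiro-López and Rodríguez-Casal [16] assumed that a ball rolls on both sides of the boundary and reached $(\log n/n)^{1/(d+1)}$. Later work, using only inside points, gave $n^{-2/(d+1)}$ up to logarithms for smooth boundaries; see [2] for $d=2$ and [1] for general $d$. Functionals of smooth images under random designs are also treated in [12] and [13].

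The applications mentioned in [16] are medical imaging and stereology. There the test points usually form a grid, of mesh $h=n^{-1/d}$, and stereologists place it in a random position and orientation [3]. For grids, local algorithms in general do not converge to the surface area, even under the rolling condition [18]. The method of Hug, Kiderlen and Svane [10], based on the Steiner formula, has error $O(h)$. Faster convergence, of order $h^{4/3}$, is familiar for smooth convex planar shapes; see [7] for a survey of digital estimators. In particular, Ngoc and Reitzner [15], following [5], proved that the convex hull of the points of a random grid in a smooth convex body recovers its mean width with error of order $h^{2d/(d+1)}$. These results concern particular estimators. We know of no earlier determination of the minimax rate for the surface area on a random grid.

We show that under the rolling condition this rate is $n^{-2/(d+1)}$, that is, $h^{4/3}$ in the plane and $h^{3/2}$ in space. In the plane it is attained by the estimator of [16], provided that its radius is kept fixed. The lower bound covers every estimator. It comes from a geometric feature of grids: nearby points determine few directions. As a result, two kinds of fine corrugation with different mean areas can produce images with exactly the same distribution.

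We then consider boundaries of Hölder smoothness $\beta$. A multiscale estimator improves on $h^{2d/(d+1)}$ for every $\beta>2$, and its rate approaches $h^d$ as $\beta\to\infty$. We obtain the exact minimax rate for $1<\beta\le\beta_d$, where $\beta_2=\sqrt5$, $\beta_3=\sqrt{13}-1$ and $\beta_4=3$. For $\beta>\beta_d$ we do not determine the exact rate.

Section 2 introduces the functionals and the classes of sets. Section 3 describes the grid and the estimator used under the rolling condition. The results are stated and proved in Section 4.

## 2. Notation and previous concepts

Throughout, $d\ge2$ and $m=d-1$. Points of $\mathbb R^d$ are often written $z=(x,t)$, with $x\in\mathbb R^m$. Lebesgue measure is $\mu$ in $\mathbb R^d$ and $|\cdot|$ in $\mathbb R^m$. We write $B(z,\varepsilon)$ for a closed ball, $B(A,\varepsilon)$ for the closed $\varepsilon$-neighborhood of $A$, and $d_{\mathrm H}$ for the Hausdorff distance. The set $G\subset(0,1)^d$ is nonempty and compact, and $T=\partial G$.

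Let $\mathcal G_r$ be the class of sets $G$ such that a ball of radius $r$ rolls freely in $G$ and in $\overline{G^c}$. This means that every point of $T$ lies in a closed ball of radius $r$ contained in $G$, and in another contained in $\overline{G^c}$. This is the class used in [16]. By Walther's theorem [20], $T$ is then a $C^1$ hypersurface with Lipschitz normal, $G$ is a union of balls of radius $\lambda$ for every $\lambda\le r$, and $G=C_r(G)$. Here the $r$-convex hull $C_r(A)$ is the complement of the union of the open balls of radius $r$ that miss $A$.

For $G\in\mathcal G_r$, Federer's Steiner formula [9, Theorem 5.6] gives
$$
\mu(B(G,\varepsilon))=\mu(G)+\sum_{k=0}^{m}\frac{\varepsilon^{k+1}}{k+1}L_k(G),\qquad 0\le\varepsilon<r. \tag{1}
$$
The coefficient $L_0(G)$ is the surface area, equal to the Minkowski content of $T$. In general, $L_k$ is a constant multiple of the intrinsic volume $V_{d-1-k}$. For smooth $T$, it is the integral over $T$ of $\sigma_k$, the $k$th elementary symmetric function of the principal curvatures.

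For $\beta>0$, the Hölder norm $\|f\|_\beta$ is the sum of the supremum norms of the derivatives of order less than $\beta$ and of the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the derivatives of order $\lceil\beta\rceil-1$. For $\beta>1$, let $\mathcal H_\beta=\mathcal H_\beta(r,M)$ be the class of sets $G$ with the following property. Every point of $T$ is the origin of an orthonormal coordinate system in which $G$ coincides, within $[-r,r]^d$, with $\{t\le f(x)\}$, where
$$
f(0)=0,\qquad \nabla f(0)=0,\qquad \|f\|_\beta\le M.
$$
For these sets too, $L_0(G)$ denotes the surface area.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,\beta,r,M$, but not on $n$ or $G$. We always take $n$ large enough in terms of these parameters.

## 3. The sampling model and the estimator

Let $\rho$ be uniform on $SO(d)$, and let $U$ be independent of $\rho$ and uniform on $[0,1]^d$. The *random grid* is
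$$
\Lambda=h\rho(\mathbb Z^d+U),\qquad n=h^{-d}.
$$
Its law is invariant under isometries, and the mean number of its points in a set $A$ is $n\mu(A)$. We observe
$$
\mathcal X_n=\Lambda\cap G\quad\text{and}\quad\mathcal Y_n=\Lambda\setminus G.
$$
The minimax risk for a functional $L$ over a class $\mathcal C$ is
$$
\mathsf R(L,\mathcal C)=\inf_{\hat L}\ \sup_{G\in\mathcal C}\mathrm E|\hat L-L(G)|,
$$
where $\hat L$ ranges over all measurable functions of the observations. We will use the following result of Bárány, rescaled to mesh $h$.

**Theorem 1.** ([4].) *There is a constant $C_d$ such that, for every convex body $K\subset\mathbb R^d$,*
$$
\mathrm P(K\cap\Lambda=\varnothing)\le \frac{C_d}{n\mu(K)}.
$$

For $G\in\mathcal G_r$, put $G_n=C_r(\mathcal X_n)$ as in [16], and fix the radii $\varepsilon_i=ir/(d+2)$, $1\le i\le d+1$. Define $\hat\mu,\hat L_0,\dots,\hat L_m$ as the solution of the linear system
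$$
\mu(B(G_n,\varepsilon_i))=\hat\mu+\sum_{k=0}^m\frac{\varepsilon_i^{k+1}}{k+1}\hat L_k,\qquad 1\le i\le d+1. \tag{2}
$$
Inverting the Steiner formula at fixed radii is the device used in [10]. The only property of $G_n$ that we need is $\mathcal X_n\subset G_n\subset G$. The estimator for $\mathcal H_\beta$ is different and is constructed in Subsection 4.3.

## 4. Theoretical results

In all lower bounds we assume that $r\le r_0$ and $M\ge M_0$, where $r_0$ and $M_0$ are positive constants depending only on $d$ and $\beta$. The upper bounds do not need this restriction.

**Theorem 2.** *For the random grid and every $0\le k\le d-2$,*
$$
c\,n^{-2/(d+1)}\le \mathsf R(L_k,\mathcal G_r)\le\sup_{G\in\mathcal G_r}\mathrm E|\hat L_k-L_k(G)|\le C\,n^{-2/(d+1)}.
$$

The lower bound is a case of a more general result. By a *design* we mean a random locally finite set $\Lambda\subset\mathbb R^d$ whose law does not depend on $G$. The observations and the risk are defined as before. Let $N(s)$ be the number of distinct lines through the origin spanned by the vectors $z-z'$, where $z,z'\in\Lambda\cap[0,1]^d$ and $0<\|z-z'\|\le s$.

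**Theorem 3.** *Let $\beta>1$. There are $c,s_0>0$ such that the following statements hold for every design and every $0<s\le s_0$.*

(i) *If $s\,\mathrm EN(s)\le c$, then $\mathsf R(L_k,\mathcal G_r)\ge cs^2$ for $0\le k\le d-2$.*

(ii) *If $s^{\beta-1}\mathrm EN(s)\le c$, then $\mathsf R(L_0,\mathcal H_\beta)\ge cs^{2\beta-2}$.*

**Remark 1.** For the cubic grid, $N(s)\le Cns^d$. The same holds, with a constant depending on the shape, for any fixed lattice scaled to density $n$, however it is placed.

Every planar lattice of density at most $n$ satisfies $N(s)\le\max(1,\pi ns^2)$. Indeed, suppose that $N(s)\ge2$, choose a lattice vector of length at most $s$ on each of the $2N(s)$ half-lines, and order these vectors by angle. Consecutive ones span nonoverlapping triangles in $B(0,s)$, each of area at least $1/(2n)$. Hence no planar lattice, even one of random shape depending on $n$, improves on the rate $n^{-2/3}$ over $\mathcal G_r$.

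**Theorem 4.** *For the random grid and every $\beta>1$,*
$$
c\Big(n^{-\frac{2(\beta-1)}{\beta+m}}+n^{-\frac{\beta+m/2}{\beta+m}}\Big)\le \mathsf R(L_0,\mathcal H_\beta)\le C\Big(n^{-\frac{2(\beta-1)}{\beta+m}}+n^{-\frac{\beta+m}{\beta+2m}}\Big).
$$
*In particular, the risk has exact order $n^{-2(\beta-1)/(\beta+d-1)}$ if*
$$
1<\beta\le\beta_d:=2-d+\sqrt{d^2+(d-1)^2}.
$$

**Remark 2.** The estimators use the parameters of the class, and the labels are assumed to be exact. The sets used to prove Theorem 3 are not convex, so we make no claim of optimality over convex bodies.

### 4.1. Proof of Theorem 2

The lower bound follows from Theorem 3(i) and Remark 1, with $s$ a small multiple of $n^{-1/(d+1)}$. The matrix of the system (2) is invertible and does not depend on $n$. By (1), the upper bound therefore follows from Proposition 1, below. Its proof adapts the argument used for caps in [15].

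**Proposition 1.** *Fix $0<\varepsilon<r$. Uniformly over $G\in\mathcal G_r$,*
$$
\mathrm E\,\mu\big(B(G,\varepsilon)\setminus B(\mathcal X_n,\varepsilon)\big)=O(n^{-2/(d+1)}).
$$

*Proof.* The set $G$ is a union of balls of radius $\sqrt d\,h/2$, and each of them contains a grid point. Thus
$$
G\subset B(\mathcal X_n,\sqrt d\,h), \tag{3}
$$
and we only need to consider points $z\notin G$.

Suppose that the distance from $z$ to $G$ is $\varepsilon-y$, where $0<y<\varepsilon$. Take the ball of radius $\varepsilon$ in $G$ that touches $T$ at the point nearest to $z$. Its intersection with $B(z,\varepsilon)$ is a convex lens of thickness $y$ and radius at least $\sqrt{\varepsilon y/2}$. The lens has volume at least $cy^{(d+1)/2}$, so Theorem 1 gives
$$
\mathrm P\big(z\notin B(\mathcal X_n,\varepsilon)\big)\le C\min\big(1,n^{-1}y^{-(d+1)/2}\big).
$$
The polynomial (1) is bounded by $(1+2r)^d$ on $[0,r]$, so its derivative is bounded there uniformly in $G$. Integrating over $z$, we bound the expectation by
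$$
C\int_0^\varepsilon\min\big(1,n^{-1}y^{-(d+1)/2}\big)\,dy\le Cn^{-2/(d+1)}. \qquad\square
$$

**Remark 3.** The same proof applies to $\overline{G^c}$ and $\mathcal Y_n$. In the plane, $\mu(B(T,\varepsilon))=2\varepsilon L_0(G)$ for every $\varepsilon<r$. Hence the estimator of [16],
$$
\frac{\mu\big(B(C_r(\mathcal X_n),\varepsilon)\cap B(C_r(\mathcal Y_n),\varepsilon)\big)}{2\varepsilon},
$$
attains the minimax rate on the planar random grid for any fixed $\varepsilon\in(0,r)$.

### 4.2. Proof of Theorem 3

We prove both parts together, taking $\beta=2$ for (i) and $k=0$ for (ii). We construct two random bodies. Lemma 1 shows that, on an event of probability at least $1/2$, their labels have the same law. Lemma 2 separates their mean values of $L_k$.

Move the origin to the center of the unit cube. Fix a $C^\infty$ convex body $G_0\subset B(0,1/3)$ that coincides with $\{t\le0\}$ in a cube $[-4a,4a]^d$. For a small smooth function $f$ supported in $[-2a,2a]^m$, let $G_f$ be the body obtained by replacing $\{t\le0\}$ with $\{t\le f(x)\}$ in that cube.

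There are $\gamma_0,r_0,M_0>0$ such that, whenever $\|f\|_\beta\le\gamma_0$, all rotations of $G_f$ about the origin belong to $\mathcal H_\beta(r_0,M_0)$. If $\beta=2$, we may also assume that they belong to $\mathcal G_{r_0}$, since $\partial G_f$ is a small $C^2$ perturbation of a fixed smooth compact hypersurface.

Choose $b_0,b_1\in C_c^\infty((-\frac12,\frac12)^m)$ with $b_1\ge0$, $b_1\not\equiv0$, and $b_0(y)=-\|y\|^2/2$ near the support of $b_1$. For $j\in\{0,1\}$, put
$$
g_{j,\vartheta}(y)=b_1(y)\sin(jy_1+\vartheta).
$$
Let $u=s/d$. Pack $[-a,a]^m$ with at least $cu^{-m}$ disjoint cubes of side $u$, called cells, with centers $x_i$. On the $i$th cell define
$$
f(x)=\gamma u^\beta\,(b_0+\eta\, g_{j,\vartheta_i})\Big(\frac{x-x_i}{u}\Big),
$$
and put $f=0$ elsewhere. The phases $\vartheta_i$ are independent and uniform on $[0,2\pi]$, and $\eta\in(0,1]$ will be fixed in Lemma 2. We take the constant $\gamma$ so small that
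$$
\|f\|_\beta\le\gamma_0,\qquad |f|\le u^\beta/2,\qquad \|\nabla f\|\le u^{\beta-1}.
$$

The random body is $OG_f$, where $O$ is a uniform rotation. The rotation, the phases and the design are independent. Write $\mathrm E_j$ for expectation under the $j$th construction.

Let $\Omega$ be the event that
$$
|t-t'|>u^{\beta-1}\|x-x'\|
$$
for all distinct points $(x,t),(x',t')$ of $O^{-1}\Lambda\cap B(0,1/2)$ at distance at most $s$. This event depends only on $(\Lambda,O)$. A given direction violates the inequality with probability at most $Cu^{\beta-1}$. Hence
$$
\mathrm P(\Omega^c)\le Cs^{\beta-1}\mathrm EN(s)\le\tfrac12,
$$
if the constant in the theorem is small enough.

**Lemma 1.** *On $\Omega$, the conditional law of the labels given $(\Lambda,O)$ is the same for $j=0$ and $j=1$.*

*Proof.* We work with the points of $O^{-1}\Lambda$. Call the product of a cell with $[-u^\beta/2,u^\beta/2]$ a box. Labels outside the boxes depend neither on $j$ nor on the phases. Labels in different boxes are conditionally independent. It is therefore enough to consider one box.

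The box has diameter at most $s$. On $\Omega$ its points can thus be listed as $(y_1,t_1),\dots,(y_p,t_p)$, with $t_1<\dots<t_p$ and
$$
t_{l+1}-t_l>u^{\beta-1}\|y_{l+1}-y_l\|\ge f(y_{l+1})-f(y_l).
$$
It follows that the events $\{t_l\le f(y_l)\}$ decrease with $l$. The joint law of the indicators of nested events is determined by their individual probabilities. These probabilities do not depend on $j$, because the law of $g_{j,\vartheta}(y)$ at a fixed point $y$ does not depend on $j$. $\square$

**Lemma 2.** *Let $0\le k\le m-1$. If $\eta$ is a small enough constant and $u$ is small, then*
$$
\mathrm E_1L_k(G_f)-\mathrm E_0L_k(G_f)\ge c\,u^{\beta+(k+1)(\beta-2)}.
$$

*Proof.* The principal curvatures of the graph of $f$ are the eigenvalues of
$$
W_f=-D\Big(\frac{\nabla f}{\sqrt{1+\|\nabla f\|^2}}\Big).
$$
For smooth compactly supported $g$, the first variation formula [17] reads
$$
\frac{d}{d\lambda}L_k(G_{f+\lambda g})=(k+1)\int g\,\sigma_{k+1}(W_{f+\lambda g})\,dx. \tag{4}
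$$

In one cell, write $g=g_{j,\vartheta_i}$ and replace $\eta$ by $\lambda\eta$, with $0\le\lambda\le1$. On the support of $g$, the matrix $W$ equals
$$
\gamma u^{\beta-2}\big(I-\lambda\eta D^2g+O(u^{2\beta-2})\big).
$$
By (4), as $\lambda$ goes from 0 to 1, the cell changes $L_k$ by $(k+1)\gamma^{k+2}u^{m+\beta+(k+1)(\beta-2)}$ times
$$
\eta\int g\Big[\binom m{k+1}-\frac\eta2\binom{m-1}{k}\Delta g\Big]dy+O(\eta^3+\eta u^{2\beta-2}). \tag{5}
$$
Now $\mathrm E_jg=0$ and
$$
-\mathrm E_j\int g\,\Delta g=\mathrm E_j\int\|\nabla g\|^2=\frac12\int\big(\|\nabla b_1\|^2+j^2b_1^2\big).
$$
The expectations of (5) for $j=1$ and $j=0$ therefore differ by
$$
\frac{\eta^2}4\binom{m-1}k\int b_1^2+O(\eta^3+\eta u^{2\beta-2}).
$$
This is bounded below by a positive constant if we first fix $\eta$ small and then take $u$ small. The body with $\lambda=0$ in every cell is the same for both values of $j$. Summing over the cells proves the lemma. $\square$

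Let $\hat L$ be any estimator with finite maximal risk. By Lemma 1, $\mathrm E_1[\hat L\mathbf 1_\Omega]=\mathrm E_0[\hat L\mathbf 1_\Omega]$. Also, $L_k(OG_f)=L_k(G_f)$ is independent of $\Omega$. Consequently,
$$
\mathrm P(\Omega)\big(\mathrm E_1L_k-\mathrm E_0L_k\big)\le\mathrm E_1|\hat L-L_k|+\mathrm E_0|\hat L-L_k|.
$$
The exponent in Lemma 2 equals 2 when $\beta=2$, and $2\beta-2$ when $k=0$. This proves Theorem 3. $\square$

**Remark 4.** The random rotation is essential in Theorem 2. If the grid is parallel to the axes, with or without a random shift, the minimax rate is $h$. The upper bound follows from (1) and (3). For the lower bound, take $\beta=2$ and $u^2=h/2$, and replace $O$ by a vertical translation uniform on $[0,h]$. With probability at least $1/2$ the boxes contain no grid point, and Lemma 2 applies as before.

### 4.3. Proof of Theorem 4

Two scales occur in the proof:
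$$
w=n^{-1/(\beta+m)}\quad\text{and}\quad\ell=n^{-1/(\beta+2m)}.
$$
The upper bound to be proved is $C(w^{2\beta-2}+\ell^{\beta+m})$.

We first reduce the problem to a single graph. Lemma 3 then bounds the variance of grid sums in a thin layer around the graph. Proposition 2 controls any smooth function that agrees with the labels, which suffices for $\beta\le2$. For $\beta>2$, Proposition 3 corrects this function scale by scale. The lower bound is proved last.

**Reduction to a graph.** Put
$$
\operatorname{dist}(G,G')=d_{\mathrm H}(G,G')+d_{\mathrm H}(G^c,G'^c).
$$
Within distance $u$ of a boundary point, a set in $\mathcal H_\beta$ agrees with its tangent half-space outside a slab of width $Cu^{\min(\beta,2)}$. Hence, if $G,G'\in\mathcal H_\beta$ are close, each point of $\partial G'$ is close to a point of $T$ with nearly the same outer normal.

By the implicit function theorem, there are constants $a$, $M'$ and $e_0<a/2$ with the following property. If $\operatorname{dist}(G,G')\le e_0$, then, in the coordinates attached to any point of $\partial G'$, the set $G$ coincides in $[-4a,4a]^d$ with $\{t\le f(x)\}$, where
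$$
|f|\le a,\qquad\|\nabla f\|\le\frac1{4\sqrt d},\qquad\|f\|_\beta\le M'. \tag{6}
$$

The class $\mathcal H_\beta$ is totally bounded for this distance. Fix a finite $(e_0/2)$-net in it. For each $G'$ in the net, fix finitely many smooth functions $\chi$, each supported in a ball of radius $a$ centered on $\partial G'$, whose sum is 1 on $B(\partial G',a/2)$. If $\operatorname{dist}(G,G')\le e_0$, then $L_0(G)$ is the sum of the corresponding integrals
$$
J(f)=\int_{[-a,a]^m}\chi(x,f(x))\sqrt{1+\|\nabla f(x)\|^2}\,dx.
$$

We select the member of the net that minimizes $d_{\mathrm H}(\mathcal X_n,G')+d_{\mathrm H}(\mathcal Y_n,G'^c)$. Since $d_{\mathrm H}(\mathcal X_n,G)+d_{\mathrm H}(\mathcal Y_n,G^c)\le Ch$, the selected set is always within $e_0$ of $G$. The resulting error is at most the sum of the errors over all members of the net within $e_0$ of $G$. It is therefore enough to estimate $J(f)$ in one nonrandom coordinate system, under (6).

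For every Lipschitz function $g$, Taylor's formula gives
$$
J(f+g)-J(f)=\int\big(v_0\,g+\langle v,\nabla g\rangle\big)\,dx+O\big(\|g\|^2_{H^1([-a,a]^m)}\big), \tag{7}
$$
where
$$
v_0=\partial_t\chi(x,f)\sqrt{1+\|\nabla f\|^2},\qquad v=\frac{\chi(x,f)\nabla f}{\sqrt{1+\|\nabla f\|^2}}.
$$
No smallness of $g$ is needed, because $\chi$ is bounded and both $\chi$ and $p\mapsto\sqrt{1+\|p\|^2}$ have bounded first and second derivatives. The functions $v_0$ and $v$ are supported in $[-a,a]^m$, and their norms $\|\cdot\|_{\beta-1}$ are bounded.

**Grid sums in a thin layer.** For a bounded, compactly supported function $\phi$, write
$$
S(\phi)=h^d\sum_{z\in\Lambda}\phi(z),\qquad\nu(\phi)=S(\phi)-\int\phi.
$$
The next lemma gives the variance bound that independent points would satisfy. Its starting point is Kendall's formula [11]. Related Fourier estimates for a fixed body appear in [6], and a variance bound for randomly dilated lattices appears in [19]. Here the mesh is fixed and the layer may be much thinner than $h$.

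Let $0<s\le1$ and $\delta=s^\beta$, and let $F\subset[-3a,3a]^m$ be compact. We call $\phi$ a *layer function of scale $s$ over $F$* if $\phi(x,t)=\zeta(x,t-f(x))$, where, for some constant $A$:

- $|\zeta|\le A$, and $\zeta$ vanishes outside $F\times[-A\delta,A\delta]$;
- $\zeta(\cdot,\tau)$ is $(A/s)$-Lipschitz for every $\tau$;
- $\zeta(x,\cdot)$ is $(A/\delta)$-Lipschitz on $(-\infty,0]$ and on $(0,\infty)$ for every $x$.

**Lemma 3.** *Let $\beta>2$ and assume (6). Every layer function of scale $s$ over $F$ satisfies*
$$
\mathrm E\,\nu(\phi)^2\le Ch^ds^\beta|F|,
$$
*where $C$ also depends on $A$.*

*Proof.* Let $\hat\phi(\xi)=\int\phi(z)e^{-i\langle\xi,z\rangle}dz$. Parseval's identity in $U$, followed by averaging over $\rho$, gives
$$
\mathrm E\,\nu(\phi)^2=c_d\sum_{k\in\mathbb Z^d\setminus\{0\}}R_k^{-m}\int_{\|\xi\|=R_k}|\hat\phi|^2,\qquad R_k=\frac{2\pi\|k\|}h, \tag{8}
$$
where the integrals are with respect to surface measure. Fix a radius $R$, and let $\Gamma_j$ be the part of that sphere on which $|\xi_j|=\max_i|\xi_i|$. For $b$ supported in $F$, write
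$$
\mathcal Fb(\xi)=\int b(x)e^{-i\langle\xi,(x,f(x))\rangle}dx.
$$

We first treat $\Gamma_d$. Choose a smooth function $\kappa\ge0$ on the unit sphere, equal to 1 where $|\theta_d|\ge1/\sqrt d$ and to 0 where $|\theta_d|\le1/(2\sqrt d)$. The quadratic form $\int_{\|\xi\|=R}\kappa(\xi/R)|\mathcal Fb|^2$ has kernel
$$
R^m\int_{\|\theta\|=1}\kappa(\theta)e^{-iR\langle\theta,z\rangle}d\theta,\qquad z=(x-x',f(x)-f(x')).
$$
By (6), the stationary points $\pm z/\|z\|$ stay at a fixed distance from the support of $\kappa$. Repeated integration by parts bounds the kernel by $CR^m(1+R\|x-x'\|)^{-d}$. This has bounded integral over $\mathbb R^m$, so Schur's test yields
$$
\|\mathcal Fb\|_{L^2(\Gamma_d)}\le C\|b\|_2.
$$
Apply this bound and Minkowski's inequality to the two identities
$$
\hat\phi=\int e^{-i\tau\xi_d}\mathcal F[\zeta(\cdot,\tau)]\,d\tau,
$$
$$
i\xi_d\hat\phi=\mathcal F[\zeta(\cdot,0+)-\zeta(\cdot,0)]+\int e^{-i\tau\xi_d}\mathcal F[\partial_\tau\zeta(\cdot,\tau)]\,d\tau.
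$$
Since $|\xi_d|\ge R/\sqrt d$ on $\Gamma_d$, we obtain
$$
\int_{\Gamma_d}|\hat\phi|^2\le C|F|\min(\delta,R^{-1})^2. \tag{9}
$$

Next consider $\Gamma_1$; the sets $\Gamma_2,\dots,\Gamma_m$ are treated in the same way. For Lipschitz $b$, integration by parts gives
$$
\mathcal F[\partial_1b]=i\xi_1\mathcal Fb+i\xi_d\mathcal F[b\,\partial_1f].
$$
Since $|\xi_d|\le|\xi_1|$ and $|\partial_1f|\le1/2$, iteration yields
$$
\mathcal Fb=\frac1{i\xi_1}\sum_{q\ge0}\Big(-\frac{\xi_d}{\xi_1}\Big)^q\mathcal F\big[\partial_1\big(b(\partial_1f)^q\big)\big]. \tag{10}
$$
The second derivatives of $f$ are bounded, so
$$
\|\partial_1(b(\partial_1f)^q)\|_2\le C(q+1)2^{-q}\|b\|_{H^1}.
$$

For any measurable family of functions $g_\lambda$ supported in $F$,
$$
\int_{\Gamma_1}|\mathcal Fg_{\xi_d}(\xi)|^2\le C\int_{-R}^R\|g_\lambda\|_2^2\,d\lambda. \tag{11}
$$
To see this, parametrize the two sheets of $\Gamma_1$ by $(\xi_2,\dots,\xi_d)$; the Jacobian is at most $\sqrt d$. For fixed $\xi_d$, apply the Cauchy–Schwarz inequality in $x_1$ and then Plancherel's theorem in the remaining variables, if there are any.

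We have $\hat\phi(\xi)=\mathcal Fb_{\xi_d}(\xi)$, where $b_\lambda=\int\zeta(\cdot,\tau)e^{-i\lambda\tau}d\tau$. A direct estimate and Plancherel's theorem give, respectively,
$$
\|b_\lambda\|_{H^1}^2\le C|F|s^{-2}\delta^2,\qquad\int_{\mathbb R}\|b_\lambda\|_{H^1}^2d\lambda\le C|F|s^{-2}\delta.
$$
Combining these with (10) and (11), we find that
$$
\int_{\Gamma_1}|\hat\phi|^2\le C|F|s^{-2}\delta R^{-1}\min(\delta,R^{-1}). \tag{12}
$$

There are $O(j^m)$ integer vectors with $j\le\|k\|<j+1$. Thus (8), (9) and (12) imply that
$$
\begin{aligned}
\mathrm E\,\nu(\phi)^2&\le C|F|h^m\sum_{j\ge1}\Big[\min\Big(\delta,\frac hj\Big)^2+\frac{\delta h}{s^2j}\min\Big(\delta,\frac hj\Big)\Big]\\
&\le C|F|h^d\delta\,\big[1+s^{\beta-2}\log(2+h/\delta)\big].
\end{aligned}
$$
The last bracket is bounded, because $h/\delta\le s^{-\beta}$ and $\beta>2$. $\square$

**A preliminary estimator.** Let $\hat f$ be a function on $[-4a,4a]^m$ with $\|\hat f\|_\beta\le M'$ that agrees with the labels in $[-4a,4a]^d$. By this we mean that $t\le\hat f(x)$ at the points of $\mathcal X_n$ in this cube, and $t\ge\hat f(x)$ at those of $\mathcal Y_n$. Such functions form a compact set in the uniform norm, which contains $f$, so we can choose $\hat f$ measurably. Put
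$$
\varrho(x)=\max_{|\alpha|<\beta}|\partial^\alpha(\hat f-f)(x)|^{1/(\beta-|\alpha|)}.
$$

**Proposition 2.** *Let $\beta>1$ and $x\in[-2a,2a]^m$. Then $\varrho(x)\le Ch^{1/\beta}$ and*
$$
\mathrm P(\varrho(x)>u)\le C(w/u)^{\beta+m}\quad\text{for all }u>0.
$$

*Proof.* For small $u$, divide the cube $Q$ of side $u$ centered at $x$ into $K_0^m$ equal cubes $Q'$, where $K_0$ is a constant chosen below. Call $Q$ *good* if each of the $2K_0^m$ sets
$$
\{(y,t):y\in Q',\ 0<\pm(t-f(y))<u^\beta\} \tag{13}
$$
contains a grid point.

If $\beta\le2$, each set (13) contains a parallelepiped of volume $cu^{\beta+m}$, and Theorem 1 applies. If $\beta>2$, it supports a nonnegative layer function of scale $u$ over $Q'$ with integral at least $cu^{\beta+m}$. We then use Lemma 3 and Chebyshev's inequality. In both cases,
$$
\mathrm P(Q\text{ is not good})\le Ch^du^{-\beta-m}=C(w/u)^{\beta+m}.
$$
Each set (13) also contains a ball of radius $cu^\beta$. Hence $Q$ is always good when $u$ is a suitable constant multiple of $h^{1/\beta}$. It remains to show that $\varrho(x)\le Cu$ whenever $Q$ is good.

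Put $g=\hat f-f$. In each $Q'$ the labels provide a point where $g\ge-u^\beta$ and a point where $g\le u^\beta$. By continuity, $Q'$ contains a point where $|g|\le u^\beta$.

Let $p$ be the Taylor polynomial of $g$ at $x$, of degree $\lceil\beta\rceil-1$. Then $|g-p|\le Cu^\beta$ on $Q$. Markov's inequality for polynomials gives
$$
\sup_Q|p|\le Cu^\beta+\frac{C'}{K_0}\sup_Q|p|,
$$
with $C'$ depending only on $d$ and $\beta$. Choose $K_0\ge2C'$. Then $\sup_Q|p|\le Cu^\beta$, and so $|\partial^\alpha g(x)|=|\partial^\alpha p(x)|\le Cu^{\beta-|\alpha|}$ for $|\alpha|<\beta$. $\square$

**The upper bound for $\beta\le2$.** We use the estimator $J(\hat f)$. For $g=\hat f-f$, Proposition 2 gives
$$
\mathrm E|g(x)|\le Cw^\beta,\qquad\mathrm E\|\nabla g(x)\|^2\le Cw^{2\beta-2}.
$$
Since $g$ is bounded and $w^\beta\le w^{2\beta-2}$, both the remainder and the term $\int v_0g$ in (7) have mean absolute value $O(w^{2\beta-2})$.

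Let $v_w$ be a mollification of $v$ at scale $w$. Then $\|v-v_w\|\le Cw^{\beta-1}$ and $|\operatorname{div}v_w|\le Cw^{\beta-2}$. Hence
$$
\int\langle v,\nabla g\rangle=\int\langle v-v_w,\nabla g\rangle-\int g\operatorname{div}v_w
$$
also has mean absolute value $O(w^{2\beta-2})$, as required.

**The upper bound for $\beta>2$.** The preceding argument now gives only $w^\beta$ for the linear term in (7), so we need cancellation in that term. With independent points one could split the sample, as in [13]. Here all points depend on the same pair $(\rho,U)$. We instead apply a one-step correction twice, which makes the effect of the preliminary estimator a second-order error.

Round $w$ and $\ell$ up to powers of 2. Take a compactly supported orthonormal $C^2$ wavelet basis of $L^2(\mathbb R^m)$ whose wavelets are orthogonal to the polynomials of degree less than $\beta$; see [14]. It consists of scaling functions at scale $\ell$ and wavelets at scales $\ell,\ell/2,\dots$.

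Normalize its members as $\psi_I(x)=\psi((x-x_I)/s_I)$, where $s_I$ is the scale, $x_I\in s_I\mathbb Z^m$, and $\psi$ ranges over a finite set. Let $Q_I$ be a cube centered at $x_I$, with side a fixed multiple of $s_I$, that contains the support of $\psi_I$. We keep only the indices for which $Q_I$ meets $[-a,a]^m$. Put
$$
c_I(g)=s_I^{-m}\int g\psi_I,
$$
so that $f=\sum_Ic_I(f)\psi_I$ on $[-a,a]^m$. We use the standard inequality
$$
\Big\|\sum_Ib_I\psi_I\Big\|_{H^1}^2\le C\sum_Is_I^{m-2}b_I^2, \tag{14}
$$
and the bound $|c_I(g)|\le Cs_I^{\gamma}\|g\|_\gamma$, valid for wavelets and $0<\gamma\le\beta$. Finally, let $\omega_I=1$ for scaling functions and $\omega_I=s_I^{\beta-2}$ for wavelets.

**Proposition 3.** *Let $\beta>2$. For every $I$ with $s=s_I\ge w$, there is an estimator $\hat c_I$ such that*
$$
\hat c_I-c_I(f)=s^{-m}\nu(\phi_I)+e_I,
$$
*where $\phi_I$ is a nonrandom layer function of scale $s$ over $Q_I$, with $A\le C$, and*
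$$
\mathrm E|e_I|\le Ch^ds^{-m},\qquad\mathrm E(\hat c_I-c_I(f))^2\le C\omega_Ih^ds^{2-m}.
$$

*Proof.* Put $\delta=s^\beta$ and $q_\alpha(x)=((x-x_I)/s)^\alpha$ for $|\alpha|<\beta$. By rescaling a fixed family, choose smooth functions $g_\alpha$ supported in $Q_I$ such that
$$
s^{-m}\int g_\alpha q_{\alpha'}=\mathbf 1_{\{\alpha=\alpha'\}}.
$$
Fix a smooth function $\Phi$ with $\Phi=1$ on $(-\infty,-1]$ and $\Phi(\tau)+\Phi(-\tau)=1$. For a polynomial $p$, and for $g$ equal to $\psi_I$ or to one of the $g_\alpha$, define
$$
\phi_{g,p}(x,t)=g(x)\Big[\mathbf 1_{\{t\le f(x)\}}-\Phi\Big(\frac{t-p(x)}\delta\Big)\Big]\mathbf 1_{\{|t|\le4a\}},
$$
$$
H(g,p)=s^{-m}\Big(\int gp+S(\phi_{g,p})\Big).
$$
The quantity $H(g,p)$ can be computed from the labels. Let $p_0$ be the Taylor polynomial of $\hat f$ at $x_I$, of degree $\lceil\beta\rceil-1$, and put
$$
p_1=\sum_\alpha H(g_\alpha,p_0)\,q_\alpha.
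$$
We define $\hat c_I$ as the point of the interval
$$
[c_I(p_0)-K_1\delta,\ c_I(p_0)+K_1\delta]
$$
nearest to $H(\psi_I,p_1)$. The constant $K_1$ is chosen below.

For the analysis, consider the nonrandom polynomial
$$
p^*=\sum_\alpha\Big(s^{-m}\int g_\alpha f\Big)q_\alpha.
$$
The map $f\mapsto p^*$ reproduces polynomials of degree less than $\beta$. Taylor's formula therefore gives, on $Q_I$,
$$
|f-p^*|+s\|\nabla(f-p^*)\|\le C\delta,\qquad|f-p_0|\le C\max(s,\varrho(x_I))^\beta. \tag{15}
$$
Write $p_\theta=p^*+\delta\sum_\alpha\theta_\alpha q_\alpha$, and let $\Theta$ be the cube $\max_\alpha|\theta_\alpha|\le K_2$. By (15), we can fix $K_2\ge1$ so that $p_0$ has the form $p_\theta$, with $\theta\in\Theta$, whenever $\varrho(x_I)\le s$.

For $\theta\in\Theta$, the cutoff $|t|\le4a$ has no effect, and $\int\phi_{g,p_\theta}=\int g(f-p_\theta)$. Thus
$$
H(g,p_\theta)=s^{-m}\int gf+Z_g(\theta),\qquad Z_g(\theta)=s^{-m}\nu(\phi_{g,p_\theta}). \tag{16}
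$$
By (15), $\phi_{g,p_\theta}$ and its $\theta$-derivatives of any fixed order are layer functions of scale $s$ over $Q_I$, uniformly on $\Theta$.

Let $Y=\max_g\|Z_g\|_{C^1(\Theta)}$. Applying Lemma 3 to these derivatives, and then the Sobolev embedding theorem on the fixed cube $\Theta$, we get
$$
\mathrm EY^2\le C\delta h^ds^{-m}. \tag{17}
$$
Let $\Omega_I=\{\varrho(x_I)\le s,\ Y\le\delta\}$. By Proposition 2 and (17),
$$
\mathrm P(\Omega_I^c)\le C\delta^{-1}h^ds^{-m}. \tag{18}
$$

On $\Omega_I$, (16) shows that $p_1=p_\theta$ for some $\theta$ with $\max_\alpha|\theta_\alpha|\le Y/\delta\le1$. A second use of (16) gives
$$
H(\psi_I,p_1)-c_I(f)=Z_{\psi_I}(\theta)=Z_{\psi_I}(0)+O(Y^2/\delta). \tag{19}
$$
The left-hand side is at most $Y\le\delta$ in absolute value, and $|c_I(f)-c_I(p_0)|\le C\delta$ on $\Omega_I$. We can therefore fix $K_1$ so that $\hat c_I=H(\psi_I,p_1)$ on $\Omega_I$. Set $\phi_I=\phi_{\psi_I,p^*}$. By (17) and (19),
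$$
\mathrm E[|e_I|\mathbf 1_{\Omega_I}]\le Ch^ds^{-m}.
$$

In all cases, $|\hat c_I-c_I(f)|\le C\max(s,\varrho(x_I))^\beta$. Using (18) and integrating the tail bound of Proposition 2, we obtain
$$
\mathrm E\big[|\hat c_I-c_I(f)|\mathbf 1_{\Omega_I^c}\big]\le C\delta\,\mathrm P(\Omega_I^c)+Ch^d\int_s^\infty u^{-m-1}du\le Ch^ds^{-m}. \tag{20}
$$
The Cauchy–Schwarz inequality, with (17) and (18), gives the same bound for $\mathrm E[|Z_{\psi_I}(0)|\mathbf 1_{\Omega_I^c}]$. This proves the assertion about $e_I$.

For the second moment, we claim that
$$
|\hat c_I-c_I(f)|\le C\omega_Is^2
$$
always holds. For a wavelet, this follows from $c_I(p_0)=0$ and $|c_I(f)|\le C\delta$. For a scaling function, Proposition 2 bounds the error by $C(\ell^\beta+h)$, and $h\le\ell^2$ because $2d\le\beta+2m$. The claim and (20) bound the second moment on $\Omega_I^c$. On $\Omega_I$ we use (17) and $\delta\le\omega_Is^2$. $\square$

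We now estimate $J(f)$ by $J(\tilde f)$, where
$$
\tilde f=\sum_{s_I\ge w}\hat c_I\psi_I.
$$
There are $O(s^{-m})$ indices at each dyadic scale $s$. Hence
$$
\Sigma:=h^d\sum_{s_I\ge w}\omega_I\le Ch^d\Big(\ell^{-m}+\sum_{w\le s\le\ell}s^{\beta-2-m}\Big)\le C\big(\ell^{\beta+m}+w^{2\beta-2}\big). \tag{21}
$$
Indeed, the dyadic sum is $O(w^{\beta-2-m})$ if $\beta<m+2$, and otherwise it is $O(\log n)=O(\ell^{-m})$. By (14) and Proposition 3,
$$
\mathrm E\|\tilde f-f\|^2_{H^1([-a,a]^m)}\le C\Sigma+C\sum_{s<w}s^{2\beta-2}\le C(\Sigma+w^{2\beta-2}).
$$
This controls the remainder in (7).

Put $\mathcal E=v_0-\operatorname{div}v$. Then $\|\mathcal E\|_{\beta-2}\le C$, so $|c_I(\mathcal E)|\le C\omega_I$. The linear term in (7) is $\int\mathcal E(\tilde f-f)$, which equals
$$
\sum_{w\le s\le\ell}\nu\Big(\sum_{s_I=s}c_I(\mathcal E)\phi_I\Big)+\sum_{s_I\ge w}s_I^mc_I(\mathcal E)e_I-\sum_{s_I<w}s_I^mc_I(\mathcal E)c_I(f).
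$$
The second sum has mean absolute value at most $C\Sigma$, and the third is $O(w^{2\beta-2})$.

In the first sum, the cubes $Q_I$ of a given scale have bounded overlap. Each argument of $\nu$ is therefore a nonrandom layer function of scale $s$ over $[-2a,2a]^m$. By Lemma 3, the first sum has mean absolute value at most
$$
C\sum_{s\le\ell}(h^ds^\beta)^{1/2}\le C(h^d\ell^\beta)^{1/2}\le C\ell^{\beta+m}.
$$
Together with (21), this proves the upper bound.

**The lower bound.** Theorem 3(ii), with $s$ a small multiple of $w$, gives the term $w^{2\beta-2}$. It dominates $w^{\beta+m/2}$ when $\beta\le2$. For $\beta>2$ we obtain the second term by the usual hypercube argument; compare [13].

Return to the notation of Subsection 4.2. Let $f_0$ be a fixed smooth function, supported in $[-2a,2a]^m$ and equal to $-\|x\|^2/2$ on $[-a,a]^m$. Put
$$
f(x)=\gamma f_0(x)+\gamma u^\beta\sum_i\epsilon_i\,b_1\Big(\frac{x-x_i}u\Big),
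$$
where the $\epsilon_i$ are independent uniform signs and $\gamma$ is small enough that $G_f\in\mathcal H_\beta$.

Since $\beta>2$, the mean curvature over the cells is bounded below by a positive constant for small $u$, also when the $\epsilon_i$ vary in $[-1,1]$. By (4),
$$
L_0(G_f)=\text{constant}+\sum_i\epsilon_i\Delta_i,\qquad\Delta_i\ge cu^{\beta+m}.
$$
The sign $\epsilon_i$ affects labels only in a region of volume $O(u^{\beta+m})$. If $u$ is a small multiple of $w$, this region misses the grid with probability at least $1/2$.

Let $K$ be the number of regions that miss the grid. Then $K\le Cu^{-m}$ and $\mathrm EK\ge cu^{-m}$, so $\mathrm E\sqrt K\ge cu^{-m/2}$. Given the grid and all the other signs, the observations are fixed, while these $K$ signs remain independent and uniform. By symmetry and Khintchine's inequality, every estimator has mean absolute error at least
$$
cu^{\beta+m}\,\mathrm E\sqrt K\ge cw^{\beta+m/2}.
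$$

Finally, the first term of the upper bound dominates exactly when
$$
2(\beta-1)(\beta+2m)\le(\beta+m)^2,
$$
that is, when $\beta\le\beta_d$. This completes the proof of Theorem 4. $\square$
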